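\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}

\title{Complexity of Gaussian process interpolation under constraints:\\ when tensor grids are necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-dimensional Gaussian process (GP) models can satisfy boundedness, monotonicity or componentwise convexity on the whole input space. They do so by placing their knots on a tensor grid, whose size is exponential in the dimension $D$. For every combination of these constraints, we determine how much of this cost is inherent in fitting values at $n$ scattered points. Without convexity, $O(n^2)$ linear inequalities are known to suffice. For componentwise convexity alone, we show that the grid can be pruned to a size independent of $D$, and that the least number of inequalities is $n^{\Theta(\min(D,\log n))}$ in the worst case. When convexity is combined with monotonicity or boundedness, this number is $n^{\Theta(D)}$ for $n\ge D^4$, as for the full grid. The same three cases govern the running time of all deterministic algorithms, without any complexity assumption. Deciding whether a constrained interpolant exists is respectively polynomial, complete for time $N^{O(\log N)}$ on inputs of length $N$, and EXPTIME-complete. In the last case, computing the noisy mode of a constrained Mat\'ern GP is EXPTIME-hard.
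\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian process (GP) regression is a standard way to emulate an expensive function from a limited number of evaluations \cite{RW}. The function is often known to be bounded, monotone, or convex in each input. Users then expect the emulator to have the same properties at every point.

The finite-dimensional models of \cite{LBDR,MB} give this guarantee. They interpolate the values of a GP at a set of knots by hat functions, which turns the constraints into linear inequalities. The knots form a tensor grid, so their number is exponential in the dimension $D$. Bachoc, L\'opez-Lopera and Roustant \cite{BLR}, who extended the construction to componentwise convexity in any dimension, identify tensorization both as the source of the guarantee and as the main obstacle to scalability. Their MaxMod algorithm builds small grids when few variables matter. Later work reaches higher dimensions through additive or block-additive structure \cite{Block,Additive}, bounds the error caused by the grid \cite{GBL}, or proposes other models \cite{Jensen,KimMak}. It has remained unclear whether the exponential cost is due to the hat basis or to the constraints themselves.

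We answer this question for the basic task that an exact method has to perform. Given $n$ scattered points, the task is to describe the vectors of values that are taken by some function satisfying the constraints everywhere. We measure its cost by the number of linear inequalities, with arbitrary auxiliary variables, and by the time needed to decide whether given values are admissible. The tensor grid generated by the points gives the bound $n^{O(D)}$ for both. Table~\ref{tab:main} shows what is optimal.

\begin{table}[ht]
\centering
\caption{Worst-case cost of satisfying the constraints everywhere, for $n$ points in dimension $D$ and inputs of $N$ bits. The first row is classical. The other two are proved in this paper.}
\label{tab:main}
\smallskip
\begin{tabular}{|p{6.2cm}|l|l|}
\hline
Constraints & Linear inequalities & Existence of an interpolant\\
\hline
boundedness, monotonicity, or both & $O(n^2)$ & polynomial time\\
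\hline
componentwise convexity & $n^{\Theta(\min(D,\log n))}$ & complete for time $N^{O(\log N)}$\\
\hline
componentwise convexity with boundedness, monotonicity, or both & $n^{\Theta(D)}$ for $n\ge D^4$ & EXPTIME-complete\\
\hline
\end{tabular}
\end{table}

The upper bound in the second row is a dimension reduction that needs no assumption on the function. The only grid points that matter differ from one of the $n$ points in at most $\log_2 n$ coordinates. The third row shows that this reduction disappears as soon as a second constraint is added, even though that constraint is cheap on its own. The lower bounds on inequalities hold for every choice of basis functions. The lower bounds on time also cover methods that adapt the basis to the observed values, and they do not rest on a conjecture such as $\mathrm P\ne\mathrm{NP}$. We deduce that, in the third case, the noisy mode of the infinite-dimensional constrained GP cannot be computed in polynomial time.

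The closest earlier work is that of Matou\v{s}ek and Plech\'a\v{c} \cite{MP} on separately convex hulls; separate convexity is another name for componentwise convexity. They compute the hull of $n$ points in time $O(n^D)$ for fixed $D$, by pruning the tensor grid. The use of orthants to bound the hull, which shows that a set in general position needs about $2^D$ points to have a nontrivial hull, is also theirs. We use both ideas. Further results on such hulls are in \cite{AG,FM,Mat}. To our knowledge, neither a quasi-polynomial algorithm in arbitrary dimension nor a lower bound on all algorithms was known. In statistics, the constraint is called axial concavity, up to a sign, and it has received little attention \cite{KG}. For ordinary convexity, $O(n^2)$ inequalities suffice in every dimension \cite{SS}. The NP-hardness of checking the shape of a given polynomial \cite{AhH} concerns a different problem.

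Our lower bounds on inequalities rely on the matrix $((1-a\cdot b)^2)_{a,b}$ of \cite{FMPTW,KW}, with bits grouped into blocks as in \cite{GHT}. Our lower bounds on time follow the scheme of \cite{AIK}, in which a game is simulated and the time hierarchy theorem is applied. The link between separate convexity and games goes back to \cite{AuH}. The main new construction encodes a game with $k$ memory blocks, of arbitrary size, by a componentwise convex interpolation problem in dimension $4k+11$.

Section~\ref{sec:setting} defines constrained GPs on scattered knots. Section~\ref{sec:reduction} gives the dimension reduction, and Section~\ref{sec:optimal} the optimality results. Section~\ref{sec:conclusion} discusses their limits. The proofs are gathered in the appendix.

\section{Constrained Gaussian processes on scattered knots}\label{sec:setting}

\subsection{Constraint sets and their traces}

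Among the continuous functions on $[0,1]^D$, we consider the three sets of \cite{BLR}:
\begin{align*}
\cB&=\{f;\ 0\le f\le 1\},\\
\cM&=\{f;\ f\text{ is non-decreasing in each variable}\},\\
\cV&=\{f;\ f\text{ is convex in each variable}\}.
\end{align*}
We use the same letters for functions on other boxes. The constraint set $\cC$ is one of the seven intersections of these sets. We call $\cB\cap\cV$, $\cM\cap\cV$ and $\cB\cap\cM\cap\cV$ the \emph{mixed} sets.

Let $T\subset[0,1]^D$ be a set of $n$ knots, with no product structure. The \emph{trace} of $\cC$ on $T$ is
\[
\cC_T=\{(f(t))_{t\in T};\ f\in\cC\}\subseteq\R^T.
\]
Let $\xi$ be a centered GP with covariance function $\Gamma_D$, such that the matrix $\Gamma_D(T,T)$ is invertible. Suppose that $T$ contains the observation points and the points where predictions are required. We condition the vector $\xi(T)$ on the observations and on the event $\xi(T)\in\cC_T$. Every realization then extends to a function that satisfies the constraints everywhere, and no vector with such an extension is ruled out by the constraint. The mode of this distribution is
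\begin{equation}\label{eq:mode}
\operatorname{argmin}\big\{y^\top\Gamma_D(T,T)^{-1}y;\ y\in\cC_T,\ y\text{ agrees with the observations}\big\}.
\end{equation}
When $T$ is a tensor grid containing the corners of the cube, this is the model of \cite{BLR}.

\begin{definition}[size]
The size of a polyhedron $P$, written $\size(P)$, is the least number of inequalities in a system of linear equations and inequalities in variables $(y,\alpha)$ whose solution set projects onto $P$. We let $\size_\cC(n,D)$ be the maximum of $\size(\cC_T)$ over all sets $T\subset[0,1]^D$ with at most $n$ points.
\end{definition}

This quantity is known as the extension complexity \cite{Yan}. To see its role, take any model $f=\sum_l\alpha_l\phi_l$, with linear inequalities on $\alpha$ that guarantee $f\in\cC$. If the model can interpolate every vector of $\cC_T$, then it has at least $\size(\cC_T)$ inequalities, whatever the functions $\phi_l$ are.

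\subsection{The tensor grid}

In what follows, a \emph{line} is always parallel to a coordinate axis, and a \emph{grid} is a finite product set. A function on a finite set $W\subset\R^D$ is \emph{line-convex} if it satisfies the convexity inequality for any three points of $W$ on a line. We recall the properties of interpolation by hat functions, also called multiaffine extension.

\begin{lemma}[\cite{BLR,MP}]\label{lem:hat}
Let $g$ be a function on a grid $G$. Its multiaffine extension to the box spanned by $G$ is continuous, with values in $[\min g,\max g]$. It belongs to $\cM$ if $g$ is non-decreasing along every line, and to $\cV$ if $g$ is line-convex.
\end{lemma}

Indeed, on any line, the extension is a fixed convex combination of the piecewise linear interpolants of $g$ along parallel grid lines.

Let $G_T=\prod_{i=1}^D(\{0,1\}\cup\{t_i;\ t\in T\})$. By Lemma~\ref{lem:hat}, $\cC_T$ is a projection of the polyhedron obtained by imposing the constraints on consecutive points of $G_T$. Hence
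\begin{equation}\label{eq:gridbound}
\size(\cC_T)\le(2D+2)(n+2)^D.
\end{equation}

Without convexity, it is classical that the grid is not needed (see for instance \cite{Bel}). Boundedness amounts to $0\le y_t\le1$, and monotonicity to $y_t\le y_{t'}$ whenever $t\le t'$ in every coordinate. In the monotone case, an extension to $G_T$ with the same bounds is $x\mapsto\max(\{\min y\}\cup\{y_t;\ t\le x\})$.

\subsection{Linear interpolation schemes}

The last extension is not linear in $y$. The convergence theory of \cite{BLR} uses a linear interpolation operator that preserves the constraints. For such operators, tensorization is already forced by boundedness and monotonicity.

\begin{proposition}\label{prop:linear}
Let $\pi f=\sum_{t\in T}f(t)\phi_t$, where the $\phi_t$ are functions on $[0,1]^D$. Assume that $\pi f=f$ on $T$ for all $f$, that $\pi f=f$ for affine $f$, and that $\pi(\cB)\subseteq\cB$ and $\pi(\cM)\subseteq\cM$. Then $T$ is a grid.
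\end{proposition}

From now on we put no restriction on how the values at the knots are extended.

\section{Dimension reduction under componentwise convexity}\label{sec:reduction}

A point of a finite set $W$ is \emph{extreme} in $W$ if it does not lie strictly between two points of $W$ on a line. For a grid $G\supseteq T$, let $H(T,G)$ be the union of all subsets of $G$ whose extreme points belong to $T$. This union contains $T$, and its own extreme points belong to $T$. It depends on the coordinates only through their order on each axis. It is the set computed by the algorithm of \cite{MP}, and the next lemma is essentially from that paper.

\begin{lemma}\label{lem:prune}
Let $H=H(T,G)$.
\begin{enumerate}
\item[(a)] Every line-convex function on $H$ has a line-convex extension to $G$ that is positive on $G\setminus H$.
\item[(b)] Every line-convex function $g$ on $H$ satisfies $\max_Hg=\max_Tg$.
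\end{enumerate}
\end{lemma}

We now locate $H(T,G_T)$ without visiting the grid. Let $d_0(x,t)$ be the number of coordinates in which $x$ and $t$ differ, and let $r=\lfloor\log_2n\rfloor$. For $t\in T$, define the set of locally active variables
\[
I_t=\{i;\ t'_i\ne t_i\text{ for some }t'\in T\text{ with }d_0(t,t')\le2r+1\}.
\]
Let $W_T$ be the set of points of $G_T$ that differ from some $t\in T$ in at most $r$ coordinates, all of them in $I_t$.

\begin{theorem}[dimension reduction]\label{th:reduction}
We have $H(T,G_T)\subseteq W_T$ and
\[
\cV_T=\{g_{|T};\ g\text{ is line-convex on }W_T\}.
\]
This description has at most $n^{(2+o(1))\log_2n}$ variables and inequalities as $n\to\infty$, uniformly in $D$ and $T$. It can be written down in time $n^{O(\log n)}$ times a polynomial in the bit length of $T$.
\end{theorem}

Thus, for $\cC=\cV$, the mode \eqref{eq:mode} solves a convex quadratic program whose number of variables and constraints is bounded independently of $D$. The same holds for the least squares estimator over $\cV$. Every variable is allowed to be influential, and no approximation is made.

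\begin{remark}
Componentwise convexity is a weak constraint in high dimension. If $n\le2^D$ and no two knots share a coordinate, as in a Latin hypercube design, then $\cV_T=\R^T$. Indeed, one of the orthants at a knot $t$ contains no other knot. Hence a function of the form $\prod_i(\pm(x_i-c_i))_+$ is positive at $t$ and zero at the other knots. Positive combinations of these functions, plus a constant, fit any values.
\end{remark}

\section{Optimality results}\label{sec:optimal}

\subsection{The number of linear inequalities}

\begin{theorem}\label{th:size}
There are absolute constants $c_1,c_2>0$ such that the following holds for $D\ge8$ and $n\ge2^{16}$.
\begin{enumerate}
\item[(i)] If $\cC$ is $\cB$, $\cM$ or $\cB\cap\cM$, then $\size_\cC(n,D)\le n^2+n$.
\item[(ii)] We have $n^{c_1\min(D,\log n)}\le\size_\cV(n,D)\le n^{c_2\min(D,\log n)}$.
\item[(iii)] If $\cC$ is mixed and $n\ge D^4$, then $n^{c_1D}\le\size_\cC(n,D)\le n^{c_2D}$.
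\end{enumerate}
\end{theorem}

Up to a constant factor in the exponent, the hat basis on the tensor grid is therefore an optimal exact model for the mixed sets. For $\cV$, it is optimal when $D=O(\log n)$, and Theorem~\ref{th:reduction} is optimal beyond that range.

\subsection{Running time}

Theorem~\ref{th:size} concerns models that depend on $T$ only. A sequential method such as MaxMod also uses the observed values. To cover such methods, we consider the \emph{compatibility problem}: given $T$ and $y\in\R^T$ with rational entries, decide whether $y\in\cC_T$. By Lemma~\ref{lem:hat}, this asks whether the finite-dimensional constrained interpolant exists for some choice of grid. We write $N$ for the bit length of the input. Algorithms are deterministic multitape Turing machines, and completeness refers to polynomial-time many-one reductions.

\begin{theorem}\label{th:time}
There is a constant $c>0$ such that the following holds.
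\begin{enumerate}
\item[(i)] For $\cB$, $\cM$ and $\cB\cap\cM$, compatibility is decidable in polynomial time.
\item[(ii)] For $\cV$, it is decidable in time $n^{O(\min(D,\log n))}N^{O(1)}$, and it is complete for $\mathrm{DTIME}(N^{O(\log N)})$. No algorithm decides it in time $N^{o(\log N)}$. For each sufficiently large fixed $D$, no algorithm decides it in time $O(N^{cD})$. These lower bounds hold even if $y\in\{0,1\}^T$ and it is promised that $y$ either belongs to $\cV_T$ or is at distance at least $1/2$ from $\cV_T$ in the supremum norm.
\item[(iii)] For each mixed set, it is EXPTIME-complete. No algorithm decides it in time $O(2^{N^c})$.
\end{enumerate}
\end{theorem}

The proof of (ii) gives the same lower bounds for deciding whether a point of $G$ belongs to $H(T,G)$. So the exponent of the algorithm of \cite{MP} is optimal in fixed dimension, up to a constant factor.

The lower bounds come from an intermediary result on the following games.

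\begin{definition}[game]\label{def:game}
A game with $k$ blocks and range $m_0$ has positions $\kappa=(c,w_1,\dots,w_k)\in\{0,\dots,m_0\}^{k+1}$. Some values of $c$, but not all, are terminal. Each other value designates a block $j(c)$. At a non-terminal position, a player chooses $a\in\{0,1\}$, and then a fair coin shows $s\in\{-1,1\}$. The pair $(c,w_{j(c)})$ is replaced by a new pair, which is read in a table indexed by $(c,w_{j(c)},a,s)$. The new position is written $\kappa^{a,s}$. We require that no play, from any position, is infinite. The game starts at a given position $\kappa_0$, and the player wins if it ends at a given terminal position $\kappa_1$.
\end{definition}

A game is \emph{surely won} if the player has a strategy that wins for all outcomes of the coins. We write $Q=(m_0+1)^{k+1}$ for the number of positions, which bounds the length of a play, and we set $m=2(m_0+1)^2$.

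\begin{proposition}[encoding of a game]\label{prop:boxes}
Consider a game with $k$ blocks, an integer $R>m$, and $d=4k+11$. In time $\poly(m,k,\log R)$, one can list $J=O(m^3)$ possibly degenerate boxes $K_1,\dots,K_J\subseteq[-R,R]^d$, with union $K$, and a point $x^0\notin K$, with the following properties. Each coordinate of $x^0$ or of a corner of a box is $-R$, $R$ or an integer in $[-1,m]$, and the list does not otherwise depend on $R$.
\begin{enumerate}
\item[(a)] If the game is surely won, then $f(x^0)\le\max_Kf$ for all $f\in\cV$ on $[-R,R]^d$.
\item[(b)] Suppose that every strategy loses with probability at least $\delta>0$, and that $R\ge2000\,m^2Q/\delta$. Then there is $f_0\in\cV$ on $[-R,R]^d$ with $f_0=0$ on $K$ and $f_0(x^0)=1$. Moreover $0\le f_0\le B$ and $f_0$ is $B$-Lipschitz in each variable, where $B=2^{\poly(m,k)}R^2/\delta$ for a fixed polynomial.
\end{enumerate}
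\end{proposition}

The difference between (ii) and (iii) lies in the cost of forcing $f\le0$ on a box by means of data. Under convexity alone, we use the $2^d$ corners, which limits $d$ to $O(\log n)$. With a second constraint, we show that $O(d)$ points suffice.

\subsection{The noisy mode}

Let $\Gamma_D(x,x')=\prod_{i=1}^D\Gamma_1(x_i,x_i')$, where $\Gamma_1$ is a fixed Mat\'ern covariance function. Let $\cH_D$ be its reproducing kernel Hilbert space on $[0,1]^D$. For observations $y\in\R^T$ and a noise variance $\tau^2$, the infinite-dimensional noisy mode is
\begin{equation}\label{eq:noisy}
Y_{\mathrm{opt}}=\underset{f\in\cH_D\cap\cC}{\operatorname{argmin}}\ \Big(\|f\|_{\cH_D}^2+\frac1{\tau^2}\sum_{t\in T}(f(t)-y_t)^2\Big).
\end{equation}
It exists for all data, and it is the function that the finite-dimensional noisy modes are designed to approximate \cite{BG,GBL}.

\begin{theorem}\label{th:mode}
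Let $\cC$ be mixed. Given rational $T$, $y$, $\tau>0$ and $\varepsilon>0$ in binary, it is EXPTIME-hard to compute the values of $Y_{\mathrm{opt}}$ on $T$ to within $\varepsilon$. In particular, for some $c>0$, no algorithm does so in time $O(2^{N^c})$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Whether the tensor grid can be avoided depends on the constraints. For boundedness and monotonicity, it is the price of linear interpolation. For componentwise convexity, $O(\log n)$ variables at a time are enough, and this is optimal. For convexity combined with either of the other two constraints, an exponential cost remains for every exact model and every deterministic algorithm. In that case, restrictions such as the low effective dimension of \cite{BLR} or the block structure of \cite{Block} cannot be dispensed with.

The results have several limits. The lower bounds hold in the worst case over $T$, and the constants in the exponents are not matched. The instances in Theorems~\ref{th:time}(iii) and~\ref{th:mode} involve exponentially small gaps, although they are written with polynomially many bits. Theorem~\ref{th:reduction} gives the values of a constrained function at the knots, but no fast formula at other points, so prediction points count towards $n$. Finally, part (i) of Theorems~\ref{th:size} and~\ref{th:time} concerns the trace only. We do not determine the complexity of \eqref{eq:noisy} under a single constraint.

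\appendix

\section{Proofs for Sections \ref{sec:setting} and \ref{sec:reduction}}

\begin{proof}[{\bf Proof of Proposition \ref{prop:linear}}]
Applying $\pi$ to a function of $\cB$ that equals $1$ at $t$ and $0$ at the other knots gives $\phi_t\ge0$. Also $\sum_t\phi_t=1$. Hence $\pi f(x)=\mathbb Ef(Z_x)$ for a random knot $Z_x$.

Fix $t\in T$ and an index $i$, and let $g(x)=(x_i-t_i)^2$. Both functions $2x_i\pm g$ belong to $\cM$, and so do their images $2x_i\pm\pi g$. Therefore $\pi g$ depends on $x_i$ only. If $x_i=t_i$, we get $\pi g(x)=\pi g(t)=0$, so that $(Z_x)_i=x_i$ almost surely. If each coordinate of $x$ is the corresponding coordinate of some knot, it follows that $Z_x=x$, and thus $x\in T$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:prune}}]
(a) Let $H\subsetneq W\subseteq G$. By the definition of $H$, the set $W$ has an extreme point outside $T$. This point is not in $H$, since it would be extreme in $H$. So we can pass from $G$ to $H$ by deleting one extreme point at a time. Now restore the points in reverse order. A restored point is an endpoint of every collinear triple that contains it. Any sufficiently large value at this point therefore preserves line-convexity.

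(b) Take the lexicographically largest maximizer of $g$ on $H$. If it were strictly between two points of $H$ on a line, both would be maximizers, and one would be lexicographically larger. So it is extreme and belongs to $T$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:reduction}}]
Let $x\in H=H(T,G_T)$ and $\epsilon\in\{-1,1\}^D$. We walk in $H$ starting from $x$. A point of $H\setminus T$ lies strictly between two points of $H$ on a line, say in direction $i$, and we move to the one on the side $\epsilon_i$. The scalar product with $\epsilon$ increases at each step. The walk therefore ends at a knot $t$ such that
\begin{equation}\label{eq:orthant}
\epsilon_i(t_i-x_i)\ge0\quad\text{for all }i.
\end{equation}
For a fixed $t$ and a uniformly random $\epsilon$, the probability of \eqref{eq:orthant} is $2^{-d_0(x,t)}$. Hence $\sum_{t\in T}2^{-d_0(x,t)}\ge1$, and some $t\in T$ satisfies $d_0(x,t)\le r$.

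Fix this $t$ and an index $i$ with $x_i\ne t_i$. With probability $1/2$ we have $\epsilon_i(t_i-x_i)<0$, and then the walk ends at a knot $t'$ with $t'_i\ne t_i$. Thus
\[
\sum_{t'\in T,\ t'_i\ne t_i}2^{-d_0(x,t')}\ge\frac12 .
\]
One of these knots has $d_0(x,t')\le r+1$, so that $d_0(t,t')\le2r+1$ and $i\in I_t$. This proves $H\subseteq W_T$.

A function of $\cV$ is line-convex on $W_T$. Conversely, a line-convex function on $W_T$ can be restricted to $H$, extended to $G_T$ by Lemma~\ref{lem:prune}, and extended to the cube by Lemma~\ref{lem:hat}. This proves the formula for $\cV_T$.

We have $|I_t|\le(2r+1)n$, and each coordinate takes at most $n+2$ values. Hence
\[
|W_T|\le n\big(1+(2r+1)n(n+1)\big)^r=n^{(2+o(1))\log_2n}.
\]
Suppose that two points of $W_T$, obtained from knots $t$ and $t'$, differ in coordinate $i$ only. Then $d_0(t,t')\le2r+1$. Either $t_i\ne t_i'$, or one of the two points differs from its knot in coordinate $i$. In both cases $i\in I_t\cup I_{t'}$. So at most $(2r+1)n^2$ directions occur. It suffices to impose convexity on consecutive triples of each line, which takes at most $(2r+1)n^2|W_T|$ inequalities. Direct enumeration gives the time bound.
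\end{proof}

\section{Proof of Theorem \ref{th:size}}

We start with two constructions that will be used again for Theorem~\ref{th:time}. The first one uses extra variables to bound a function by averages of simpler functions. For $h,J\ge1$ and $e\in E=\{-1,1\}^h$, let $z_{j,e}\in([-1,1]^h)^J$ have $e$ as its $j$th group of coordinates and zeros elsewhere. Write $\bar e=e_1+\dots+e_h$. For a box $\Omega$, every $f\in\cV$ on $\Omega\times[-1,1]^{hJ}$ satisfies
\begin{equation}\label{eq:average}
f(x,0)\le2^{-h}\sum_{e\in E}f(x,z_{j,e}),\qquad j=1,\dots,J.
\end{equation}

\begin{lemma}\label{lem:layers}
Let $g$ and $\varphi_{j,e}$, for $j\le J$ and $e\in E$, belong to $\cM\cap\cV$ on $\Omega$ and be bounded by $\Lambda$ in absolute value. Assume that $g\le2^{-h}\sum_e\varphi_{j,e}$ for each $j$. Then there is $F\in\cM\cap\cV$ on $\Omega\times[-1,1]^{hJ}$ such that
\[
F(x,0)=g(x),\qquad F(x,z_{j,e})=\varphi_{j,e}(x)+2\Lambda\bar e,\qquad |F|\le(2hJ+1)\Lambda .
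\]
In each variable, its Lipschitz constant is at most the largest of $4\Lambda$ and those of $g$ and the $\varphi_{j,e}$.
\end{lemma}

\begin{proof}
We define $F_0(x,z)$ for $z\in(\{-1,0,1\}^h)^J$. If $z=0$, it is $g(x)$. If only the $j$th group of $z$ is nonzero, it is the value at that group of the multiaffine interpolant of $e\mapsto\varphi_{j,e}(x)$. If at least two groups are nonzero, it is $\Lambda$.

Consider a three-point line in a coordinate of the $j$th group. If all other groups vanish, the three values are affine, except that the middle one may have been lowered to $g(x)$. Otherwise the two end values are $\Lambda$, and the middle one is at most $\Lambda$. Thus $F_0$ is line-convex in $z$. Adding $2\Lambda$ times the sum of the coordinates of $z$ makes it non-decreasing in $z$. We let $F$ be the multiaffine extension in $z$ of the result. The properties in $z$ follow from Lemma~\ref{lem:hat}, and those in $x$ are preserved by convex combinations.
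\end{proof}

The second construction passes from $\cM\cap\cV$ to any mixed set. It uses perspective functions, whose role in separate convexity is studied in \cite{DM}.

\begin{lemma}\label{lem:transfer}
Let $\cC$ be mixed, $T\subset[0,1]^D$ finite and $M\ge1$. For $t\in T$, set $t_i'=1/(2-t_i)$ and $\lambda_t=\prod_it_i'$ if $\cC=\cB\cap\cV$, and set $t'=t$ and $\lambda_t=1$ otherwise. Let $T'=\{t';\ t\in T\}$, and for $y\in\R^T$ let
\[
y'_{t'}=1+\lambda_t\,\frac{y_t-M}{2M}.
\]
\begin{enumerate}
\item[(a)] If $y=f_{|T}$ with $f\in\cM\cap\cV$ and $|f|\le M$, then $y'$ has an interpolant in $\cC\cap\cB$. If $f$ is $L$-Lipschitz in each variable, this interpolant is $(1+2L)$-Lipschitz in each variable.
\item[(b)] If $y'\in\cC_{T'}$, then $y\in(\cM\cap\cV)_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only the case $\cC=\cB\cap\cV$ needs an argument. Recall that if $\varphi$ is convex, then $p\,\varphi(q/p)$ is a convex function of $(p,q)$ for $p>0$.

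(a) Extend $f$ to $(-\infty,1]^D$ by replacing negative coordinates with zero. As $f$ is non-decreasing, the extension is convex in each variable. Define
\[
\tilde f(x)=1+\Big(\prod_ix_i\Big)\frac{f(2-1/x_1,\dots,2-1/x_D)-M}{2M}.
\]
This function is convex in each variable, has values in $[0,1]$, and interpolates $y'$. The last factor does not depend on $x_i$ when $x_i\le1/2$. This gives a continuous extension to the closed cube, and the Lipschitz bound.

(b) Let $\tilde f\in\cB\cap\cV$ interpolate $y'$. On $(-\infty,1]^D$, define
\[
f(t)=M+2M\Big(\prod_i(2-t_i)\Big)\Big(\tilde f\Big(\frac1{2-t_1},\dots,\frac1{2-t_D}\Big)-1\Big).
\]
Then $f$ interpolates $y$, is convex in each variable, and is at most $M$. A convex function that is bounded above on $(-\infty,1]$ is non-decreasing. Hence $f\in\cM$.
\end{proof}

We also need the following known bound.

\begin{lemma}[\cite{FMPTW,KW,Yan}]\label{lem:KW}
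Let $P$ be a polyhedron. Suppose that, for $a,b\in\{0,1\}^q$, there are points $y^a\in P$ and affine functions $A_b$, non-negative on $P$, such that $A_b(y^a)=(1-a\cdot b)^2$. Then $\size(P)\ge(3/2)^q-1$.
\end{lemma}

\begin{proof}
Take a system with $\size(P)$ inequalities that projects onto $P$. By Farkas' lemma, on its solution set, each $A_b$ is a non-negative combination of the slacks and of the constant $1$. So the matrix $(A_b(y^a))$ is a sum of $\size(P)+1$ non-negative matrices of rank at most one. Their supports are rectangles that cover all pairs with $a\cdot b=0$ and contain no pair with $a\cdot b=1$. By \cite{KW}, such a cover has at least $(3/2)^q$ rectangles.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:size}}]
The upper bounds follow from Section~\ref{sec:setting}, in particular \eqref{eq:gridbound}, and from Theorem~\ref{th:reduction}. We prove the two lower bounds together.

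Let $k\ge2$ be a power of two, let $\beta\ge2$ be an integer, and set $h=2\log_2k$. We index $E=\{-1,1\}^h$ by the pairs $(i,j)\in\{1,\dots,k\}^2$. Choose a set $S\subset[0,1]$ and a bijection $\mathrm{bits}:S\to\{0,1\}^\beta$. For $b=(b_1,\dots,b_k)\in(\{0,1\}^\beta)^k$, let $x(b)\in S^k$ be the corresponding point. For $a\in(\{0,1\}^\beta)^k$, choose polynomials $p_1,\dots,p_k$ with $p_i(s)=1-k\,a_i\cdot\mathrm{bits}(s)$ for $s\in S$.

On $\Omega=[0,1]^k\times[0,1]^k$, with variables $(x,x')$, define
\begin{align*}
\varphi_{1,ij}&=L(x_i+x_i'+x_j+x_j'),\qquad g=k^{-2}\sum_{i,j}\varphi_{1,ij},\\
\varphi_{2,ij}&=p_i(x_i)p_j(x_j)+L'\big((x_i-x_i')^2+(x_j-x_j')^2\big)+\varphi_{1,ij}.
\end{align*}
We choose $L'$, then $L$, then $\Lambda$, so large that for every $a$ these functions belong to $\cM\cap\cV$ and are bounded by $\Lambda$. We have
\begin{equation}\label{eq:square}
k^{-2}\sum_{i,j}\varphi_{2,ij}-g=\Big(\frac1k\sum_ip_i(x_i)\Big)^2+\frac{2L'}k\sum_i(x_i-x_i')^2\ge0.
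\end{equation}
So Lemma~\ref{lem:layers} applies with $J=2$ and gives a function $F^a$ of $2k+2h\le4k$ variables.

Say that $(x,x')$ is \emph{$(i,j)$-anchored} if, for all $l\notin\{i,j\}$, the coordinates $x_l$ and $x_l'$ belong to $\{0,1\}$ in case (ii), and are equal to $1$ in case (iii). Let $T$ consist of:
\begin{enumerate}
\item the center of $\Omega$, with $z=0$;
\item for each $(i,j)$, the $(i,j)$-anchored points with $x_i,x_i',x_j,x_j'\in\{0,1\}$, with $z=z_{1,ij}$;
\item for each $(i,j)$, the $(i,j)$-anchored points with $x_i=x_i'\in S$ and $x_j=x_j'\in S$, with $z=z_{2,ij}$.
\end{enumerate}
On the first two families, $F^a$ does not depend on $a$. Let $\mathcal A\subset\R^T$ be the affine space of vectors $y$ that take these common values on the first two families, and that on the third family depend only on $(i,j,x_i,x_j)$. We write $y_{ij}(x_i,x_j)$ for the latter values and set
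\[
A_b(y)=k^{-2}\sum_{i,j}y_{ij}(x_i(b),x_j(b))-g(x(b),x(b)).
\]
The vector $y^a=F^a_{|T}$ belongs to $\mathcal A$. The terms $2\Lambda\bar e$ average to zero, so \eqref{eq:square} gives $A_b(y^a)=(1-a\cdot b)^2$.

Now let $y\in\mathcal A$ have an interpolant $f$, with $f\in\cV$ in case (ii) and $f\in\cM\cap\cV$ in case (iii). In both cases, the value of $f$ at a point is at most its value at some $(i,j)$-anchored point with the same $x_i,x_i',x_j,x_j'$ and $z$. Using also convexity in $x_i,x_i',x_j,x_j'$, we obtain $f(\cdot,z_{1,ij})\le\varphi_{1,ij}+2\Lambda\bar e$ on $\Omega$, where $e$ corresponds to $(i,j)$. By \eqref{eq:average}, $f(\cdot,0)-g\le0$. This difference is convex in each variable and vanishes at the center. A non-positive convex function on an interval that vanishes at an interior point is zero. Changing one coordinate at a time, we get $f(\cdot,0)=g$ on $\Omega$. Applying \eqref{eq:average} with the second group at $(x(b),x(b))$ now gives $A_b(y)\ge0$.

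We rescale the variables $z$ to $[0,1]$. In case (ii), we apply Lemma~\ref{lem:KW} to $P=\cV_T\cap\mathcal A$. In case (iii), we apply it to $P=\{y\in\mathcal A;\ y'\in\cC_{T'}\}$, using Lemma~\ref{lem:transfer} with $M=(4h+1)\Lambda$. The size does not increase under affine sections and affine bijections. So $\cV_T$, respectively $\cC_{T'}$, has size at least $(3/2)^{k\beta}-1$.

It remains to choose the parameters. Take $\beta=\lfloor(\log_2n)/8\rfloor$. Let $k$ be the largest power of two not exceeding $\min(D/4,(\log_2n)/8)$ in case (ii), and not exceeding $D/4$ in case (iii). The number of knots is at most $3k^24^k4^\beta$ in case (ii) and $3k^24^\beta$ in case (iii). Each of these is at most $3n^{3/4}\le n$. Appending zero coordinates to the knots brings the dimension to $D$ and does not change the trace. The lower bounds follow.
\end{proof}

\section{Proof of Proposition \ref{prop:boxes}}

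We first turn the game into a system in which one register changes by one unit at a time. Each move is then placed on a line, with a point of $K$ far behind it. For (b), we construct a function that increases along all moves, and we extend it to a grid.

\paragraph{Step 1: the register system.}
An \emph{instruction} is a triple $u=(c,w,a)$ with $c$ non-terminal, $w\in\{0,\dots,m_0\}$ and $a\in\{0,1\}$. There are at most $m$ instructions, and we identify them with consecutive integers starting at $0$. We write $j(u)=j(c)$. For $s=\pm1$, let $u^s$ be the entry of the table at $(c,w,a,s)$.

A \emph{state} $\sigma$ consists of the $k+2$ \emph{long} registers $u,c,w_1,\dots,w_k$ and of three \emph{short} registers. The short registers are a coin $s\in\{-1,0,1\}$ and two bits. The values $00$, $10$, $11$, $01$ of the bits are called phases $0,1,2,3$. The position of a state is $\kappa=(c,w_1,\dots,w_k)$. A \emph{move} changes one register by one unit, within its range, according to the following rules.
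\begin{itemize}
\item In phase $0$, $u$ or $s$ may increase. In phase $1$, $u$ or $s$ may decrease.
\item In phase $2$, $c$ or $w_{j(u)}$ may increase. In phase $3$, $c$ or $w_{j(u)}$ may decrease.
\item The phase changes $0\to1$ and $2\to3$ are always allowed.
\item The change $1\to2$ is allowed if $s=0$ and $u=(c,w_{j(u)},a)$ for some $a$.
\item The change $3\to0$ is allowed if $(c,w_{j(u)})=u^s$. For $s=0$, this means equality with both $u^{1}$ and $u^{-1}$.
\end{itemize}
For each move, we divide the registers that do not change into \emph{inspected} and \emph{free} ones. The bits, $u$ and $c$ are inspected. The block $w_{j(u)}$ is inspected unless $u$ is the register that changes. The coin is inspected for the changes $1\to2$ and $3\to0$. All other registers are free. Whether a move is allowed does not depend on its free registers.

Let $\sigma_0$ be the state with position $\kappa_0$, phase $0$ and $u=s=0$. Let $\sigma_1$ be the state with position $\kappa_1$, phase $1$ and $u=s=0$.

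\paragraph{Step 2: the boxes.}
Each short register is stored in one coordinate. The value $r$ of a long register is stored as the point $p_r\in\{0,\dots,m\}^4$, where $p_0=0$ and $p_{r+1}$ is obtained from $p_r$ by adding $1$ to coordinate $(r\bmod4)+1$. States are thereby identified with points of the grid
\[
X=(\{0,\dots,m\}^4)^{k+2}\times\{-1,0,1\}\times\{0,1\}^2\subset\mathbb Z^d.
\]
For $x\in X$ and a long register $j$, let $x_{[j]}\in\mathbb Z^4$ denote the corresponding four coordinates. We say that $j$ is \emph{coded} at $x$ if $x_{[j]}=p_r$ for a value $r$ in the range of $j$.

A move joins two neighboring points of a line of $X$, which we orient in the direction of the move. A \emph{track} of this move is any oriented line obtained from that line by changing the coordinates of the free registers arbitrarily within $X$. We speak of a $j$-track when $j$ is the register that changes. The inspected bits determine the orientation, so no line is a track in both directions. The \emph{tail} of a track is the point behind it at which the varying coordinate equals $-R$, for an increasing move, or $R$, for a decreasing move.

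Fix the register that changes, its two successive values, and the values of the inspected registers. There are $O(m^3)$ such choices. For each allowed one, the tails are the integer points of a box. These boxes and the single point $\sigma_1$ form the list $K_1,\dots,K_J$. We set $x^0=\sigma_0$.

\paragraph{Step 3: proof of (a).}
Let $f\in\cV$, and call a state $\sigma$ \emph{good} if $f(\sigma)\le\max_Kf$. The state $\sigma_1$ is good. If $\sigma\to\sigma'$ is a move and $\sigma'$ is good, then $\sigma$ is good, because it lies between a tail and $\sigma'$. A state with $s=0$ is good if the two states obtained by setting $s=\pm1$ are good.

We show that if the player surely wins from $\kappa$, then all states with position $\kappa$ and phase $0$ are good. We use induction on the maximal length of a play from $\kappa$. From such a state, by increasing and then decreasing $u$ and $s$, we can reach phase $1$ with any values of $u$ and $s$. If $\kappa=\kappa_1$, we reach $\sigma_1$ in this way. Otherwise, let $a$ be a winning choice. We reach $u=(c,w_{j(c)},a)$ and $s=0$, and we pass to phase $2$. For either value $s=\pm1$ of the coin, the moves of phases $2$ and $3$ can bring $(c,w_{j(u)})$ to $u^s$. We then reach phase $0$ at position $\kappa^{a,s}$, and this state is good by induction. Hence the initial state is good. In particular $\sigma_0$ is good.

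\paragraph{Step 4: a function that increases along moves.}
We now assume the hypotheses of (b). Let $\mathrm{loss}(\kappa)$ be the least probability of losing from $\kappa$, and let $\mathrm{len}(\kappa)\le Q$ be the maximal length of a play from $\kappa$. Set
\[
\eta=\frac\delta{4Q},\qquad\gamma=\frac\eta{16m},\qquad q(\kappa)=\mathrm{loss}(\kappa)+\eta\,(Q-\mathrm{len}(\kappa)).
\]
Then $0\le q\le5/4$, $q(\kappa_0)\ge\delta$ and $q(\kappa_1)=\delta/4$. For non-terminal $\kappa$ and $a\in\{0,1\}$,
\begin{equation}\label{eq:bellman}
q(\kappa)+\eta\le\tfrac12q(\kappa^{a,1})+\tfrac12q(\kappa^{a,-1}).
\end{equation}

We define $v=v_0+\gamma v_1$ on states. In phases $0$ and $1$, let $v_0=q(\kappa)$. In phases $2$ and $3$, write $u=(c^\circ,w^\circ,a)$, let $\kappa_\circ$ be obtained from $\kappa$ by replacing $(c,w_{j(u)})$ with $(c^\circ,w^\circ)$, and let
\[
v_0=\frac{1+s}2\,q(\kappa_\circ^{a,1})+\frac{1-s}2\,q(\kappa_\circ^{a,-1})-\frac\eta2 .
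\]
In phases $0,1,2,3$, let $v_1$ be respectively
\[
u+s,\qquad5m-u-s,\qquad c+w_{j(u)},\qquad5m-c-w_{j(u)}.
\]
At a change $1\to2$, $v_0$ increases by at least $\eta/2$, by \eqref{eq:bellman}. At a change $3\to0$, it increases by exactly $\eta/2$. At these two changes $v_1$ decreases by at most $7m$, while $\eta/2=8m\gamma$. Every other move leaves $v_0$ unchanged and increases $v_1$ by at least $1$. Consequently:
\begin{equation}\label{eq:potential}
v\text{ increases by at least }\gamma\text{ at each move},\quad v\text{ is affine in }s,\quad|v|\le2,\quad v(\sigma_0)-v(\sigma_1)\ge\delta/2.
\end{equation}
For the last inequality, note that $v(\sigma_1)=\delta/4+5m\gamma\le\delta/2$.

\paragraph{Step 5: geometry of the tracks.}
For $p\in\mathbb Z^4$ with coordinates $p^1,\dots,p^4$, let
\[
\Delta_1=p^1-p^2,\quad\Delta_2=p^2-p^3,\quad\Delta_3=p^3-p^4,\quad\Delta_4=p^4-p^1+1.
\]
These integers sum to $1$. With indices modulo $4$, define the non-negative integers
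\[
\chi=\sum_i\Delta_i^2-1,\qquad\psi=\Delta_1^2\Delta_3^2+\Delta_2^2\Delta_4^2,\qquad\theta_i=\Delta_{i+1}^2+\Delta_{i+2}^2.
\]
The coordinate $p^i$ enters $\Delta_{i-1}$ and $\Delta_i$ only. The following facts are checked directly.
\begin{itemize}
\item Along a line in direction $i$, $\theta_i$ is constant, and the second differences of $\chi$ and $\psi$ are $4$ and $2\theta_i$.
\item The function $\theta_i$ is strictly convex in each of the other three coordinates.
\item If $\theta_i=0$, then $\psi=0$. If $\theta_i=\theta_{i'}=0$ with $i\ne i'$, then $\chi=0$.
\item On the line $p_r+t(p_{r+1}-p_r)$, of direction $i$ say, we have $\theta_i=0$ and $\chi=2t(t-1)$. In particular $\chi(p_r)=\psi(p_r)=0$.
\end{itemize}
So a long register $j$ is coded at exactly two points of a $j$-track, namely those where $\chi(x_{[j]})=0$. Call $x\in X$ \emph{exceptional} if it lies on a $j$-track for some long register $j$ that is not coded at $x$. We claim that
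\begin{equation}\label{eq:unique}
\text{an exceptional point lies on exactly one track.}
\end{equation}
A second $j$-track through $x$ would have another direction, which forces $\chi(x_{[j]})=0$. For a track of another register through $x$, it suffices to show that its move inspects $j$, since $j$ would then be coded. This is clear if $j$ is $u$ or $c$. If $j$ is a block, then at $x$ the phase is $2$ or $3$, the register $u$ is coded, and $j$ is the block $w_{j(u)}$. No $u$-track passes through $x$, because of the phase, and all moves of the remaining registers inspect $w_{j(u)}$. This proves \eqref{eq:unique}.

Let $\chi_{\max}$ be the maximum of $\chi$ on $\{0,\dots,m\}^4$. For a long register $j$, set
\[
\ell_j(x)=\begin{cases}0&\text{if $x$ lies on a $j$-track},\\ \chi_{\max}\,\psi(x_{[j]})+\chi(x_{[j]})&\text{otherwise},\end{cases}
\qquad\text{and}\qquad\ell=\sum_j\ell_j .
\]
Note that $\ell_j(x)=0$ whenever $j$ is coded at $x$. The integer-valued function $\ell$ has three properties.

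\smallskip
\noindent\emph{(L1) It does not depend on the coin.} Indeed, the coin is free for the moves of long registers.

\smallskip
\noindent\emph{(L2) It is constant on each track.} On a $j$-track with $j$ long, $\ell_j=0$. For a long register $j'$ that does not change along the track, $x_{[j']}$ is constant. If $j'$ is coded, then $\ell_{j'}=0$. If not, \eqref{eq:unique} shows that the track meets no $j'$-track, and $\ell_{j'}$ is again constant.

\smallskip
\noindent\emph{(L3) Consider a line of $X$, in a direction of a long register $j$, that is not a track. Each interior point $x$ of this line has a neighbor $x'$ on it with $\ell(x')\ge\ell(x)+1$.}

We first show that $\ell_j$ is strictly convex on the line. Let $i$ be its direction within the register. If $\theta_i=0$, then $\psi=0$ on the line, and $\chi=0$ wherever the line meets a $j$-track. So $\ell_j=\chi$ on the line. If $\theta_i\ge1$, the second differences of $\chi_{\max}\psi+\chi$ are at least $2\chi_{\max}+4$. As $\psi=0$ on $j$-tracks, $\ell_j$ is obtained from this function by lowering some values by at most $\chi_{\max}$. Its second differences are thus at least $4$.

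Hence some neighbor $x'$ has $\ell_j(x')>\ell_j(x)$. In particular $j$ is not coded at $x'$. Let $j'$ be another long register. If $x'$ lies on a $j'$-track, then $j$ is free for the corresponding move, so $x$ also lies on a $j'$-track. Therefore $\ell_{j'}(x')\ge\ell_{j'}(x)$ in all cases, and (L3) follows.

\paragraph{Step 6: extension to $X$.}
For $x\in X$, let $\rho(x)$ be the state obtained by giving the value $0$ to the long registers that are not coded. If $x$ is not exceptional, set $\bar v(x)=v(\rho(x))$. If $x$ is exceptional, it lies on a unique track, of a long register $j$. By \eqref{eq:unique}, the two points of this track where $j$ is coded are not exceptional. We define $\bar v(x)$ by affine extrapolation from these two points. Note also that tracks of short registers contain no exceptional point.

The map $\rho$ sends two consecutive non-exceptional points of a track to the two ends of a move, because it alters only free registers. By \eqref{eq:potential}, $\bar v$ is therefore affine on each track, with slope at least $\gamma$ in its direction. Being exceptional does not depend on the coin, so $\bar v$ is affine in $s$. Also $|\bar v|\le2+4m\le6m$. Define
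\[
g=4^{\ell}(\bar v+18m),\qquad\text{so that}\qquad12m\,4^\ell\le g\le24m\,4^\ell.
\]
By (L2), $g$ is affine on each track, with slope at least $\gamma4^\ell$. By (L1), it is affine in $s$. The lines in the direction of a bit have only two points. On every other line, (L3) gives each interior point $x$ a neighbor $x'$ with $g(x')\ge2g(x)$, and the value at the other neighbor is positive. Thus $g$ is line-convex on $X$. On states, $g=v+18m$.

\paragraph{Step 7: extension to the tails.}
Let $\widehat X$ be the grid obtained from $X$ by adding the two \emph{far} values $-R$ and $R$ to each coordinate. Let $B_1=(2R+1)\max_Xg$. At a point $x$ with exactly one far coordinate, we set $g(x)=0$ if $x$ is a tail, and $g(x)=B_12^{\ell'(x)}$ otherwise. Here $\ell'(x)$ is the sum of the following terms:
\begin{itemize}
\item $\chi(x_{[j]})$, for each long register $j$ that does not contain the far coordinate;
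\item $\theta_i(x_{[j]})$, if the far coordinate is the $i$th coordinate of the long register $j$;
\item $s^2$, if the far coordinate is not the coin.
\end{itemize}
At the points with at least two far coordinates, we let $g$ be $2R+1$ times the largest value defined so far.

We check that $g$ is line-convex on $\widehat X$. First fix one coordinate at a far value, and let the others vary as in $X$. Convexity at a tail is clear, since $g\ge0$. At an interior point $x$ of a line that is not a tail, it suffices to find a neighbor that is not a tail and has a larger $\ell'$. There are three kinds of lines with interior points.
\begin{itemize}
\item The line is in a direction of a long register $j$ without far coordinate. Some neighbor has a larger $\chi(x_{[j]})$, so $j$ is not coded there. If this neighbor were a tail, $j$ would be free for its move, and $x$ would be a tail.
\item The line is in a direction of the long register that contains the far coordinate. Some neighbor has a larger $\theta_i$. It is not a tail, because tails have $\theta_i=0$.
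\item The line is in the direction of the coin, so $s=0$ at $x$. Both neighbors have a larger $\ell'$. By the rules of Step 1, a move of another register that is allowed for $s=1$ and for $s=-1$ is allowed for $s=0$. So the two neighbors cannot both be tails.
\end{itemize}

It remains to check the two ends of each line of $\widehat X$. The value at a far end must be at least the value extrapolated from the two nearest points. For ends that are not tails, this follows from the factors $2R+1$, or from $g$ being constant on the line. At a tail, the extrapolated value is at most
\[
4^\ell\big(24m-\gamma(R-m)\big)\le0,
\]
because $24m/\gamma=1536\,m^2Q/\delta\le R-m$. Hence $g$ is line-convex on $\widehat X$.

Finally, let $f_0$ be the multiaffine extension of
\[
\frac{(g-g(\sigma_1))_+}{g(\sigma_0)-g(\sigma_1)} .
\]
The denominator is at least $\delta/2$ by \eqref{eq:potential}. By Lemma~\ref{lem:hat}, $f_0\in\cV$. It vanishes at all grid points of each box $K_j$, hence on $K$, and $f_0(x^0)=1$. Since $\ell$ and $\ell'$ are bounded by a fixed polynomial in $m$ and $k$, we have $0\le f_0\le B$ with $B$ as stated. The grid spacing is at least $1$, so $f_0$ is $B$-Lipschitz in each variable. \qed

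\section{Proofs of Theorems \ref{th:time} and \ref{th:mode}}

We use two known simulations of computations by games. The first is due to Chandra, Kozen and Stockmeyer \cite{CKS}. The second is the theorem of Fortnow and Lund \cite{FL} that exponential time has public-coin interactive proofs with polynomial-space, exponential-time verifiers. We recall the constructions in the form we need.

\begin{lemma}\label{lem:games}
Let $\cL$ be a language, and let $\omega$ denote a word of sufficiently large length $\nu$.
\begin{enumerate}
\item[(a)] Suppose that a one-tape machine decides $\cL$ in time $\nu^b$, where the integer $b$ is a constant or a constant multiple of $\lceil\log_2\nu\rceil$. In time $O(\nu^C)$, one can compute a game with at most $Cb$ blocks that is surely won if and only if $\omega\in\cL$. The constant $C$ is absolute.
\item[(b)] Suppose that $\cL\in\mathrm{EXPTIME}$. In polynomial time, one can compute a game that is surely won if $\omega\in\cL$, and in which every strategy loses with probability at least $1/2$ otherwise.
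\end{enumerate}
\end{lemma}

\begin{proof}
Consider the tableau of a one-tape machine. Its entry at time $t+1$ and cell $p$ is a fixed function of its entries at time $t$ and cells $p-1,p,p+1$. We may assume that acceptance is expressed by the value of one specified entry at the final time.

(a) The blocks hold the digits of $t$ and $p$ in base $\nu$, with $p$ shifted by $\nu^b$ so that it stays non-negative. The register $c$ holds a claimed entry. The player names three entries at time $t-1$, and loses unless they imply the claim. Coins select one of them as the new claim, each with positive probability, and the counters are updated digit by digit. At $t=0$, the claim is compared with the initial tape, using the copy of $\omega$ in the table. For all this, $c$ needs to store a bounded amount of information, one digit and one digit index. So the range is $O(b\nu)$. A true claim can be defended for all outcomes of the coins. A false claim leads to a false claim with positive probability.

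(b) Let the machine run for $2^l$ steps on a cyclic tape of $2^l$ cells, where $l=\poly(\nu)$. We view the entries as elements of a field $\mathbb F$ of characteristic two, with $2^{2l}\le|\mathbb F|\le2^{O(l)}$. The local rule is given by a polynomial $\Phi$ of bounded degree. Let $A_t$ be the multilinear extension to $\mathbb F^l$ of the row at time $t$. Let $\mathrm{eq}$ and $\mathrm{suc}$ be the multilinear extensions of the equality and successor relations on the cells $\{0,1\}^l$. Then
\[
A_{t+1}(r)=\sum_{p^-,p,p^+\in\{0,1\}^l}\mathrm{eq}(r,p)\,\mathrm{suc}(p^-,p)\,\mathrm{suc}(p,p^+)\,\Phi\big(A_t(p^-),A_t(p),A_t(p^+)\big).
\]
The sum-check protocol \cite{LFKN} reduces a claimed value of $A_{t+1}$ to three claimed values of $A_t$. The player then sends a polynomial of degree at most $2l$, claimed to be the restriction of $A_t$ to a quadratic curve through the three points. It is checked against the three values, and a random point of the curve gives a single new claim. The final claim on $A_0$ is checked directly. A true claim can always be defended. In each of the $2^l$ rounds, a false claim becomes true with probability $O(l/|\mathbb F|)$. The verifier stores each message of the current round and uses polynomial space. We put one cell of its memory in each block, and its state and head positions in $c$.

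In both cases, the blocks are reset to zero before a win, so that there is a single winning position. To make plays finite from every position, we add a counter, which is incremented after each step and whose overflow is a loss. This takes $O(b)$ more blocks in (a), and polynomially many in (b).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:time}}]
Part (i) follows from Section~\ref{sec:setting}. For the upper bounds in (ii) and (iii), we apply a polynomial-time linear programming algorithm to the description on $G_T$ or, for $\cV$, to the one on $W_T$.

\smallskip
\noindent{\bf Lower bounds in (ii).} Take a game from Lemma~\ref{lem:games}(a) and apply Proposition~\ref{prop:boxes}. Let $T_0(R)$ be the set of corners of the boxes, and let $G(R)$ be the grid generated by $T_0(R)$, $x^0$ and $\{-R,R\}^d$. We use $R=m+1$. The data are $0$ on $T_0(m+1)$ and $1$ at $x^0$, and the box $[-R,R]^d$ is rescaled to the unit cube.

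Suppose that the game is surely won. A function $f\in\cV$ attains its maximum over a box at a corner. So Proposition~\ref{prop:boxes}(a) gives $f(x^0)\le\max_{T_0(m+1)}f$, and $f$ misses some data value by at least $1/2$.

Suppose that it is not. As the game is finite, Proposition~\ref{prop:boxes}(b) applies for some $\delta>0$ and all large $R$. By Lemma~\ref{lem:prune}(b), $x^0\notin H(T_0(R),G(R))$ for these $R$. This property depends only on the order of the coordinates, so it also holds for $R=m+1$. Lemma~\ref{lem:prune}(a), applied to the zero function, gives a line-convex function on $G(m+1)$ that vanishes on $T_0(m+1)$ and is positive at $x^0$. After normalization, Lemma~\ref{lem:hat} shows that the data are compatible.

We have thus reduced the complement of $\cL$ to compatibility in dimension $d\le4Cb+11$. The reduction takes time $O(2^d\nu^{C'})$, where $C'\ge1$ is absolute. For $b=O(\log\nu)$, this time is polynomial. Deterministic time classes are closed under complement, and passing to one tape squares the running time. Hence compatibility is hard for $\mathrm{DTIME}(N^{O(\log N)})$. An algorithm running in time $N^{o(\log N)}$ would decide every language of this class in time $\nu^{o(\log\nu)}$, which contradicts the time hierarchy theorem \cite{AB}.

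Now fix a large $D$, and let $q$ be the largest integer with $4C(2q+3)+11\le D$. By the hierarchy theorem, some language is decidable in time $O(\nu^{q+1})$ but not in time $O(\nu^q)$. A one-tape machine decides it in time $\nu^{2q+3}$ for large $\nu$. We apply the reduction and append zero coordinates to reach dimension $D$. An algorithm running in time $O(N^\alpha)$, with $\alpha\ge1$, would decide this language in time $O(\nu^{C'\alpha})$. So $\alpha>q/C'$, which is at least a constant times $D$.

\smallskip
\noindent{\bf Lower bound in (iii).} Take a game from Lemma~\ref{lem:games}(b). Apply Proposition~\ref{prop:boxes} with $\delta=1/2$ and $R=4000\,m^2Q$. The numbers $R$ and $B$ have polynomially many bits. Write $K_j=\prod_{i=1}^dK_{j,i}$, and choose $h$ with $d\le2^h<2d$. Associate the indices $i=1,\dots,d$ with distinct elements $e$ of $E=\{-1,1\}^h$, and define on $\Omega=[-R,R]^d$
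\[
\varphi_{j,e}(x)=2^hB\big(x_i+\dist(x_i,K_{j,i})\big).
\]
For the remaining elements $e$, let $\varphi_{j,e}=0$. These functions belong to $\cM\cap\cV$ and are bounded by $\Lambda=6dBR$. Moreover,
\begin{equation}\label{eq:obstacle}
2^{-h}\sum_e\varphi_{j,e}(x)=B\sum_ix_i+B\sum_i\dist(x_i,K_{j,i}).
\end{equation}

We define data $(T,y)$ on $\Omega\times[-1,1]^{hJ}$, in dimension $D=d+hJ$. At $(x^0,0)$, we prescribe the value $1+B\sum_ix^0_i$. At $(x,z_{j,e})$, we prescribe $\varphi_{j,e}(x)+2\Lambda\bar e$ for the following points $x$. If $e$ is associated with $i$, then $x_i$ is $-R$, $R$ or an endpoint of $K_{j,i}$, and all other coordinates equal $R$. Otherwise $x=(R,\dots,R)$. There are $O(dJ)$ knots, and the data are computed in polynomial time.

Suppose that $\omega\notin\cL$, and let $f_0$ be given by Proposition~\ref{prop:boxes}(b). By the Lipschitz property, $g=f_0+B\sum_ix_i$ belongs to $\cM\cap\cV$ and is at most the right-hand side of \eqref{eq:obstacle} for each $j$. Also $|g|\le\Lambda$. Lemma~\ref{lem:layers} gives an interpolant of the data in $\cM\cap\cV$, bounded by $M=(2hJ+1)\Lambda$.

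Suppose that $\omega\in\cL$, and let $f\in\cM\cap\cV$ fit the data to within $\epsilon$. By monotonicity in the coordinates other than $x_i$, and by convexity between the breakpoints of $\varphi_{j,e}$, we have $f(x,z_{j,e})\le\varphi_{j,e}(x)+2\Lambda\bar e+\epsilon$ on $\Omega$. By \eqref{eq:average} and \eqref{eq:obstacle}, the function $f(x,0)-B\sum_ix_i$ is at most $\epsilon$ on $K$. It is at least $1-\epsilon$ at $x^0$. Proposition~\ref{prop:boxes}(a) then gives $\epsilon\ge1/2$.

We rescale the box to the unit cube and apply Lemma~\ref{lem:transfer}, in which $\lambda_t\ge2^{-D}$. For any mixed set $\cC$, this gives data $(T',y')$ and numbers $\epsilon_0=2^{-D}/(4M)$ and $L\ge1$, all computed in polynomial time, such that:
\begin{itemize}
\item[(A)] if $\omega\notin\cL$, then $y'$ has an interpolant in $\cC\cap\cB$ that is $L$-Lipschitz in each variable;
\item[(B)] if $\omega\in\cL$, then every function of $\cC$ misses some value of $y'$ by at least $\epsilon_0$.
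\end{itemize}
This proves EXPTIME-hardness. The time bound follows by taking for $\cL$ a language of EXPTIME that is not decidable in time $O(2^\nu)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:mode}}]
We use the data $(T',y')$ of the previous proof, with $n=|T'|$. In case (A), let $f$ be the interpolant. Fix a smooth probability density $\zeta$ with compact support in $(0,1)$. Let $\rho=\epsilon_0/(8nDL)$ and
\[
f_\rho(x)=\int_{[0,1]^D}f\big((1-\rho)x+\rho u\big)\prod_i\zeta(u_i)\,du .
\]
This operation preserves each of the three constraints, so $f_\rho\in\cC$. Also $\|f_\rho-f\|_\infty\le\rho DL$. After a change of variables, derivatives fall on $\zeta$. As $0\le f\le1$, we get $\|\partial^\alpha f_\rho\|_\infty\le\prod_i\rho^{-\alpha_i}\|\zeta^{(\alpha_i)}\|_{L^1}$.

For some integer $q$, the Sobolev space $H^q(0,1)$ embeds continuously in $\cH_1$ \cite[Chapter 10]{Wen}. Taking tensor products gives $\|f_\rho\|_{\cH_D}\le U$, where $U=(C_0/\rho)^{qD}$ and the integer $C_0$ depends only on $\Gamma_1$ and $\zeta$. The number $\tau=\epsilon_0/(8U)$ has polynomially many bits, and it is computed without knowing which case holds. In case (A), comparing $Y_{\mathrm{opt}}$ with $f_\rho$ in \eqref{eq:noisy} yields
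\[
\sum_{t\in T'}(Y_{\mathrm{opt}}(t)-y'_t)^2\le\tau^2U^2+n(\rho DL)^2\le(\epsilon_0/4)^2 .
\]
In case (B), some residual of $Y_{\mathrm{opt}}$ is at least $\epsilon_0$ in absolute value, because $Y_{\mathrm{opt}}\in\cC$. Computing $Y_{\mathrm{opt}}$ on $T'$ to within $\varepsilon=\epsilon_0/4$ therefore decides whether $\omega\in\cL$.
\end{proof}

\end{document}
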